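# The largest value of Kendall's tau over (c, γ)-neighborhoods of totally positive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A (c, γ)-neighborhood allows part of a population to be deleted and outliers to be added. We determine the supremum of Kendall's tau over such a neighborhood of a bivariate model. The model is assumed to have continuous marginals and a positive, continuous copula density that is totally positive of order two. This covers independence and the normal distribution with correlation $0\le\rho<1$. The least favorable deletion is unique. It retains exactly the points whose two ranks, computed within the retained population, differ by less than a constant, and no other set of the same mass has this property. The extremal problem is not convex, but it is shown to be equivalent to a convex one. Under independence it reduces to a single differential-difference equation, and it is solved in closed form when the retained fraction is at least $\log 2$. As applications, we obtain the limit of the largest tau among subsamples of a given proportion, and the asymptotic minimum number of crossings in two-layer drawings of bipartite graphs at every fixed edge density.

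**AMS Subject classifications:** Primary 62G35; Secondary 62H20, 49K21, 05C10

**Keywords:** (c, γ)-neighborhood, Kendall's tau, Maximum bias, Least favorable distribution, Total positivity, Selection bias, Two-layer drawing

## 1. Introduction

A sample may depart from its model because foreign observations have entered it, or because genuine observations have been selectively lost. The (c, γ)-neighborhood of Ando and Kimura (2002) describes both departures. It includes the ε-contamination and total variation neighborhoods and those of Rieder (1977). Ando and Kimura characterized its members, and for an even unimodal model on the line they found the member under which two independent observations are stochastically closest. Its deletion removes the tails of the model. In the plane there is an equally basic question about two independent observations: which member makes them most likely to be *concordant*? This asks for the largest value of Kendall's tau, and so for the amount of association that selection can create.

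The robustness of rank correlations has mainly been studied under added outliers. Capéraà and Garralda Guillem (1997) treated the resistance of rank tests of independence. Croux and Dehon (2010) derived the influence functions of Kendall's and Spearman's coefficients. Raymaekers and Rousseeuw (2021) gave the maximum bias of transformed product-moment correlations. Cutbill and Tabri (2022) bounded the tau of a population when data are missing in an unknown way. The tau-path method of Yu, Verducci and Blower (2011) searches a sample for subsets with large tau and is calibrated by simulation. To our knowledge, the extremal effect of deletion on a given model has not been determined. It cannot be read off from the influence function at the model, since whether a point should be deleted depends on which other points are retained.

The closest quantitative result comes from graph drawing. For a uniform model, discordant pairs correspond to crossings in a two-layer drawing. Improving on Angelini et al. (2020), Lepsveridze and Solé-Pi (2026) proved a crossing inequality for such drawings which is asymptotically sharp as the edge density tends to zero. It does not give the minimum at a fixed positive density.

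The purpose of this paper is (1) to identify the least favorable deletion, and prove it unique, for every model satisfying the total positivity condition (A) below, (2) to express the supremum of tau as the value of a convex problem, (3) to make the solution explicit under independence, and (4) to derive the corresponding results for samples and drawings. The answer to (1) is that the retained population must be the model conditioned on an event

$$|\hat F_1(X)-\hat F_2(Y)|<r,$$

where $\hat F_1,\hat F_2$ are the marginal distribution functions of *that same conditioned population*. This self-consistency is also sufficient for optimality.

Section 2 reduces the question to minimizing the mass of discordant pairs. Section 3 gives the lemmas on the shape of minimizers and on convexity, and Section 4 gives the main theorems. Section 5 treats independence and presents a table. Section 6 deals with samples and drawings. The lemmas are proved in Section 7.

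## 2. The neighborhoods and the discordant mass

Let $F_0$ be a distribution on $R^2$ with continuous marginal distribution functions $F_{01},F_{02}$. For $0\le\gamma<1$ and $c\ge1-\gamma$, let $\mathcal P_{F_0}(c,\gamma)$ be the set of distributions $F$ with $F(B)\le cF_0(B)+\gamma$ for all Borel sets $B$. Put

$$\alpha=\frac{1-\gamma}{c}.$$

By Theorem 2.1 and Remark 2.1 of Ando and Kimura (2002), the members of $\mathcal P_{F_0}(c,\gamma)$ are exactly the distributions

$$F=c(F_0-W)+\gamma K,\tag{2.1}$$

where $W\le F_0$ is a measure of mass $1-\alpha$ and $K$ is any distribution. Thus $\alpha$ is the retained fraction of the model. Kendall's tau is

$$\tau(F)=E\,\mathrm{sgn}\{(X-X')(Y-Y')\},$$

where $(X,Y)$ and $(X',Y')$ are independent with distribution $F$.

Let $\Pi(x,y)=(F_{01}(x),F_{02}(y))$, and let $\nu$ be the image of $F_0$ under $\Pi$, that is, its copula. We assume the following throughout.

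**(A)** $\nu$ has a positive continuous density $f$ on $Q=(0,1)^2$, which integrates to one over each horizontal and vertical section and satisfies

$$f(x,y)f(x',y')\ge f(x,y')f(x',y),\qquad x<x',\ y<y'.$$

Condition (A) holds for independence ($f\equiv1$), for the normal distribution with $0\le\rho<1$, and for the Clayton copulas with positive parameter. It is preserved by the maps $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(1-x,1-y)$, which also preserve discordance.

For a finite measure $\mu$ on the plane define

$$D(\mu)=(\mu\times\mu)\{((x,y),(x',y')):x<x',\ y>y'\},$$

and let

$$D^*(\alpha)=\inf\{D(\mu):\mu\le\nu,\ \mu(Q)=\alpha\}.\tag{2.2}$$

We write $\nu_A$ for the restriction of $\nu$ to $A$, and $D(A)$ for $D(\nu_A)$. Adding mass $\delta$ to $\mu$, subject to $\mu\le\nu$, raises $D$ by an amount between $0$ and $\delta$. Hence $D^*$ is continuous on $[0,1]$.

**Lemma 2.1** *It holds that*

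$$\sup\{\tau(F):F\in\mathcal P_{F_0}(c,\gamma)\}=1-4c^2D^*(\alpha).$$

For ε-contamination we have $\alpha=1$, and the supremum is simply $1-(1-\gamma)^2(1-\tau(F_0))$. The problem is to solve (2.2) for $0<\alpha<1$.

For $\mu\le\nu$ let $G_1,G_2$ be its unnormalized marginal distribution functions, and put

$$N(x,y)=\mu((0,x)\times(y,1)),\qquad S(x,y)=\mu((x,1)\times(0,y)),\qquad h=N+S.$$

The continuous function $h$ gives the mass that is discordant with the point $(x,y)$. We have

$$N-S=G_1(x)-G_2(y),\qquad h=|G_1(x)-G_2(y)|+2\min(N,S).\tag{2.3}$$

For any other $\mu'\le\nu$,

$$D(\mu+\varepsilon(\mu'-\mu))=D(\mu)+\varepsilon\int h\,d(\mu'-\mu)+O(\varepsilon^2).\tag{2.4}$$

## 3. Bands and a convex problem

For $\lambda>0$, we call a Borel set $A\subset Q$ a **λ-band** if

$$A=\{(x,y)\in Q:|G_1(x)-G_2(y)|<\lambda\},\tag{3.1}$$

where $G_1,G_2$ are the marginal distribution functions of $\nu_A$ itself. A **band** is a λ-band for some $\lambda$.

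A band has positive mass $\alpha=\nu(A)$, since otherwise (3.1) would give $A=Q$. The functions $G_1,G_2$ are continuous and map $[0,1]$ onto $[0,\alpha]$. Hence every horizontal and vertical section of $A$ is nonempty and open, and $G_1,G_2$ are strictly increasing. The vertical section at $x$ is $A_x=(l(x),u(x))$, where

$$l=G_2^{-1}(\max(G_1-\lambda,0)),\qquad u=G_2^{-1}(\min(G_1+\lambda,\alpha)).\tag{3.2}$$

Both functions are continuous and nondecreasing.

The first lemma excludes fractional deletion and retained sets with holes.

**Lemma 3.1** *Let $0<\alpha<1$. The infimum (2.2) is attained, and every minimizer is $\nu_A$ for some band $A$.*

The functional $D$ is not convex in $\mu$. It becomes convex when the boundaries of a band are described by conditional quantiles. Let $\nu_x$ be the distribution with density $f(x,\cdot)$ and let $H_x$ be its distribution function. For $0<x\le x'<1$ and $s,t\in[0,1]$, define

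$$\Gamma_{x,x'}(s,t)=\int_0^s\{H_{x'}(H_x^{-1}(\sigma))-t\}_+\,d\sigma .$$

For measurable functions $s,t:(0,1)\to[0,1]$, define

$$J(s,t)=\iint_{x<x'}\Gamma_{x,x'}(s(x),t(x'))\,dx\,dx',\qquad m(s,t)=\int_0^1(s-t)\,dx .$$

**Lemma 3.2** *Each $\Gamma_{x,x'}$ is convex and continuously differentiable on $[0,1]^2$. In particular, $J$ is convex.*

To a band we attach the pair $s_A(x)=H_x(u(x))$, $t_A(x)=H_x(l(x))$.

**Lemma 3.3** *Let $A$ be a λ-band.*

(i) *We have $D(A)=J(s_A,t_A)$ and $\nu(A)=m(s_A,t_A)$. The pair $(s_A,t_A)$ minimizes $J-\lambda m$ over all measurable pairs with values in $[0,1]$.*

(ii) *If $A'$ is any band with $D(A')-\lambda\nu(A')\le D(A)-\lambda\nu(A)$, then $\nu_{A'}$ and $\nu_A$ have the same marginals.*

## 4. The least favorable deletion

**Theorem 4.1** *Assume (A) and let $0<\alpha<1$.*

(i) *There is exactly one band $A_\alpha$ of mass $\alpha$. Its parameter $\lambda(\alpha)$ is unique and lies in $(0,\alpha)$.*

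(ii) *The restriction of $\nu$ to $A_\alpha$ is the only minimizer in (2.2).*

(iii) *$D^*(\alpha)$ is the value of the convex problem*

$$D^*(\alpha)=\min\{J(s,t):0\le s,t\le1,\ m(s,t)=\alpha\}.\tag{4.1}$$

(iv) *$D^*$ is strictly convex and continuously differentiable on $(0,1)$, with derivative $\lambda(\alpha)$.*

**Proof.** By Lemma 3.1 there is a λ-band $A$ of mass $\alpha$ with $D(A)=D^*(\alpha)$. Let $A'$ be a $\lambda'$-band of the same mass. Lemma 3.3(i), applied to $A'$, gives $D(A')\le D(A)$. By Lemma 3.3(ii), the two bands then have the same marginals $G_1,G_2$.

On $Q$ the continuous function $|G_1(x)-G_2(y)|$ has range $[0,\alpha)$. Since neither band equals $Q$, we have $\lambda,\lambda'<\alpha$. If $\lambda\ne\lambda'$, one band would contain the other together with a further nonempty open set, which contradicts the equality of the masses. Thus $\lambda=\lambda'$ and $A=A'$. This proves (i). Now (ii) follows from Lemma 3.1, and (iii) from Lemma 3.3(i).

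Comparing $A_\alpha$ with $A_\beta$ in Lemma 3.3(i) gives

$$D^*(\beta)\ge D^*(\alpha)+\lambda(\alpha)(\beta-\alpha),\qquad 0<\beta<1.$$

The inequality is strict for $\beta\ne\alpha$, by Lemma 3.3(ii). Hence $D^*$ is strictly convex, and $\lambda=\lambda(\alpha)$ is a subgradient at $\alpha$.

Let $\lambda'$ be any subgradient at $\alpha$. Then $\nu_A$ minimizes $D(\mu)-\lambda'\mu(Q)$ among the measures $\mu\le\nu$ with mass in $(0,1)$. By (2.4), $h\le\lambda'$ almost everywhere on $A$, and $h\ge\lambda'$ almost everywhere off $A$. On $A$ we have $h\ge|G_1-G_2|$. Off $A$ one of $N,S$ vanishes, so that $h=|G_1-G_2|$. For every $\varepsilon>0$, the function $|G_1-G_2|$ takes values in each of $(\lambda-\varepsilon,\lambda)$ and $(\lambda,\lambda+\varepsilon)$ on a nonempty open set. Therefore $\lambda'=\lambda$. A convex function with a unique subgradient at every point is continuously differentiable. □

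Combining Theorem 4.1 with Lemma 2.1 answers our question.

**Theorem 4.2** *Assume (A) and $c+\gamma>1$. Let $\alpha=(1-\gamma)/c$, and let $\hat F$ be $F_0$ conditioned on $\Pi^{-1}(A_\alpha)$. Then*

$$\sup_{F\in\mathcal P_{F_0}(c,\gamma)}\tau(F)=1-(1-\gamma)^2\{1-\tau(\hat F)\}=1-4c^2\int_0^\alpha\lambda(\beta)\,d\beta .$$

*If $\gamma=0$, the supremum is attained at $\hat F$ and at no other member of the neighborhood.*

**Proof.** A distribution $F$ with continuous marginals satisfies $\tau(F)=1-4D(F)$. Hence $\tau(\hat F)=1-4D^*(\alpha)/\alpha^2$. The formulas follow from Lemma 2.1, Theorem 4.1(iv) and $D^*(0)=0$. When $\gamma=0$, every member of the neighborhood has the form $c(a\circ\Pi)F_0$ with $0\le a\le1$ and $\int a\,d\nu=\alpha$. Here we use that $\Pi$ is one-to-one outside an $F_0$-null set. The tau of this member is $1-4c^2D(a\nu)$, so uniqueness follows from Theorem 4.1(ii). □

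The marginals of $\hat F$ are $\hat F_i=G_i(F_{0i})/\alpha$. Thus (3.1) is the condition stated in the introduction, with $r=\lambda(\alpha)/\alpha$.

**Remark 4.1** Theorem 4.2 concerns the upward bias. The downward bias at a positively dependent model corresponds to the reflected density, which does not satisfy (A), and we do not determine it. Without total positivity even uniqueness can fail; see Remark 5.2.

## 5. The independence model case

Let $f\equiv1$. Reflecting one coordinate shows that the infimum of tau is the negative of the supremum. Hence Theorem 4.2 gives the maximum absolute bias, and it does not depend on the marginals of $F_0$. Problem (4.1) becomes

$$D^*(\alpha)=\min\left\{\frac12\iint_{x<x'}\{s(x)-t(x')\}_+^2\,dx\,dx'\ :\ 0\le s,t\le 1,\ \int_0^1(s-t)\,dx=\alpha\right\}.\tag{5.1}$$

**Theorem 5.1** *Let $f\equiv1$ and $0<\alpha<1$. There is exactly one pair consisting of a number $\lambda>0$ and a continuous nondecreasing function $Z$ on $R$ such that $Z=0$ on $(-\infty,0]$, $Z=1$ on $[\alpha,\infty)$, and*

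$$Z'(v)\{Z(v+\lambda)-Z(v-\lambda)\}=1,\qquad 0<v<\alpha .\tag{5.2}$$

*For this pair, $\lambda=\lambda(\alpha)$ and $A_\alpha=\{(Z(v),Z(v')):0<v,v'<\alpha,\ |v-v'|<\lambda\}$.*

**Proof.** By uniqueness, $A_\alpha$ is symmetric in the diagonal, so $G_1=G_2=G$. We have $G'=u-l$, which by (3.2) is equation (5.2) for $Z=G^{-1}$.

Conversely, a solution of (5.2) has a positive continuous derivative on $(0,\alpha)$. Let $G$ be its inverse. The section at $x$ of the set $\{|G(x)-G(y)|<\lambda\}$ has length

$$Z(G(x)+\lambda)-Z(G(x)-\lambda)=G'(x).$$

The set therefore has both marginals equal to $G$, and is a λ-band of mass $\alpha$. Theorem 4.1(i) completes the proof. □

The function $2w(1-\log w)-1$ increases from $\log2$ to $1$ on $[\frac12,1]$. For $\log 2\le\alpha\le1$, define $w\in[\frac12,1]$ by

$$\alpha=2w(1-\log w)-1.\tag{5.3}$$

**Theorem 5.2** *Let $f\equiv1$ and $\log2\le\alpha<1$. Then*

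$$A_\alpha=\{(x,y)\in Q:(1-x)y<w,\ x(1-y)<w\},\qquad D^*(\alpha)=\frac{\alpha^2}{4}-\frac{(1-w)(\alpha-w)}{2}.$$

*Consequently, if $\log 2\le\alpha=(1-\gamma)/c<1$,*

$$\sup_{F\in\mathcal P_{F_0}(c,\gamma)}|\tau(F)|=1-(1-\gamma)^2+2c^2(1-w)(\alpha-w).\tag{5.4}$$

**Proof.** Let $A$ be the displayed set. Its complement in $Q$ consists of

$$R_1=\{(1-x)y\ge w\}\subset(0,1-w]\times[w,1)$$

and the mirror image $R_2$ of $R_1$ in the diagonal. Each has area $q=1-w+w\log w$, so $\nu(A)=1-2q=\alpha$. Since $A$ is open and contains the diagonal, the marginals $G_1,G_2$ of $\nu_A$ are strictly increasing.

Take a point with $(1-x)y=w$ and $0\le x\le1-w$. Its upper left quadrant lies in $R_1$. Its lower right quadrant has area $w$ and misses $R_1$. Because $w\ge\frac12$, that quadrant contains $R_2$ up to a null set. By (2.3),

$$G_2(y)-G_1(x)=w-q=:\lambda .$$

For $x>1-w$ and any $y$, we have $G_2(y)-G_1(x)<G_2(1)-G_1(1-w)=\lambda$. Hence $G_2(y)-G_1(x)\ge\lambda$ exactly on $R_1$. By symmetry $A$ is a λ-band, and so

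$$A=A_\alpha,\qquad \lambda(\alpha)=w-\frac{1-\alpha}{2}.$$

From (5.3) we get $d\alpha/dw=-2\log w$ and $\alpha+1-2w=w\,d\alpha/dw$. Therefore

$$\frac{d}{dw}\left\{\frac{\alpha^2}{4}-\frac{(1-w)(\alpha-w)}{2}\right\}=\frac{\alpha-1+2w}{2}\,\frac{d\alpha}{dw}=\lambda(\alpha)\frac{d\alpha}{dw}.$$

The expression in braces equals $\frac14=D^*(1)$ at $w=1$. Theorem 4.1(iv) gives the formula for $D^*$, and Lemma 2.1 gives (5.4). □

Table 5.1 compares three kinds of departure of the same size $\delta$. For example, deleting one fifth of an independent population can produce a tau of 0.274, and no more.

**Table 5.1** Maximum of $|\tau|$ over neighborhoods of independence

| Departure $(c,\gamma)$ | δ = 0.01 | 0.05 | 0.10 | 0.15 | 0.20 | 0.25 | 0.30 |
|---|---|---|---|---|---|---|---|
| Deletion $((1-\delta)^{-1},0)$ | 0.018 | 0.079 | 0.147 | 0.211 | 0.274 | 0.335 | 0.394 |
| Contamination $(1-\delta,\delta)$ | 0.020 | 0.098 | 0.190 | 0.278 | 0.360 | 0.438 | 0.510 |
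| Total variation $(1,\delta)$ | 0.037 | 0.169 | 0.309 | 0.430 | 0.535 | 0.626 | 0.703 |

**Remark 5.1** For $\alpha<\log2$ the value is determined by (5.1) or (5.2), but we give no closed form. The strip $|x-y|<v$ has area $2v-v^2$ and discordant mass at most $\frac12\int_0^{2v}(2v-z)^2dz=\frac43v^3$. Hence

$$D^*(\alpha)\le\tfrac43\left(1-\sqrt{1-\alpha}\right)^3.\tag{5.5}$$

**Remark 5.2** Let $f_*$ equal 2 on $(0,\frac12)\times(\frac12,1)$ and on its mirror image, and 0 elsewhere. Let $f_j$ be symmetric, positive, continuous copula densities converging to $f_*$ in $L^1$, and take $\alpha=\frac14$. Using only one of the two squares, (5.5) shows that the minimum of $D$ under $f_j$ is at most $\frac13(1-2^{-1/2})^3+o(1)$, which is below $0.009$ for large $j$. A symmetric measure has mass $\frac18-o(1)$ in each square, and so has $D\ge\frac1{64}-o(1)$. For large $j$ no minimizer is symmetric, and there are therefore at least two.

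## 6. Subsamples and two-layer drawings

**Theorem 6.1** *Assume (A) and let $0<\alpha<1$. Let $z_{n1},\dots,z_{nn}$ be points of $[0,1]^2$ whose empirical distributions converge weakly to $\nu$, and let $k_n/n\to\alpha$. The smallest number of discordant pairs among $k_n$ of these points is $(D^*(\alpha)+o(1))n^2$. Any index sets $I_n$ of size $k_n$ that achieve this asymptotic value differ from $\{i:z_{ni}\in A_\alpha\}$ in $o(n)$ elements.*

**Proof.** For index sets $I_n$ of size $k_n$, let $\mu_n$ put mass $1/n$ at $z_{ni}$ for each $i\in I_n$. The number of discordant pairs is $n^2D(\mu_n)$. Every subsequence of $(\mu_n)$ has a further subsequence converging weakly to some $\mu\le\nu$ of mass $\alpha$. Since $\mu$ has continuous marginals, the boundary of the set defining $D$ is $(\mu\times\mu)$-null. Along that subsequence, $D(\mu_n)\to D(\mu)\ge D^*(\alpha)$.

The boundary of $A_\alpha$ is $\nu$-null by (3.2). Taking the points in $A_\alpha$, and adding or removing $o(n)$ points, therefore achieves $D^*(\alpha)$ in the limit.

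Finally, if $D(\mu_n)\to D^*(\alpha)$, then Theorem 4.1(ii) shows that $\mu_n$ converges weakly to $\nu_{A_\alpha}$. Thus $\mu_n(A_\alpha)\to\alpha$. Both index sets and their intersection then have $(\alpha+o(1))n$ elements. □

Applying the theorem to a random sample transformed by $\Pi$ gives the following.

**Corollary 6.1** *Assume (A), and let $k_n/n\to\alpha\in(0,1)$. Among the subsamples of size $k_n$ of $n$ independent observations from $F_0$, the largest sample tau converges almost surely to $1-4D^*(\alpha)/\alpha^2$.*

A two-layer drawing places the two vertex classes of a bipartite graph on parallel lines and draws the edges as segments. If the classes have sizes $p$ and $q$, the edge joining the $i$th and $j$th vertices corresponds to the point $(i/p,j/q)$. Two edges cross exactly when their points are discordant. Theorem 6.1 with $f\equiv1$ gives the following.

**Corollary 6.2** *Let $p,q\to\infty$ and $0<\alpha<1$. Over all two-layer drawings of simple bipartite graphs with classes of sizes $p,q$ and a prescribed number $(\alpha+o(1))pq$ of edges, the minimum number of crossings is $(D^*(\alpha)+o(1))p^2q^2$, where $D^*$ is given by (5.1). Asymptotically optimal drawings agree with the band $A_\alpha$ up to $o(pq)$ edges.*

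**Remark 6.1** Lepsveridze and Solé-Pi (2026, Theorem 6.3) prove that such a drawing with $e$ edges has at least

$$\frac{e^3}{6pq}-\frac14\sum_v\deg(v)^2+\frac e4$$

crossings. Their result gives $D^*(\alpha)\ge\alpha^3/6$, which matches (5.5) to first order as $\alpha\to0$. Consequently, under independence and for fixed $\gamma$, the maximum bias is $1-\frac23(1-\gamma)^3c^{-1}+O(c^{-2})$ as $c\to\infty$. Corollary 6.2 replaces this lower bound by the exact coefficient at every density. At $\alpha=\log2$, for instance, the coefficient is $0.0718$, whereas $\alpha^3/6=0.0555$.

## 7. Proofs

**Proof of Lemma 2.1.** The map $\Pi$ preserves discordance and concordance for almost every pair under $F_0\times F_0$. It sends each measure $F_0-W$ in (2.1) to a measure $\mu\le\nu$ of mass $\alpha$. Every such $\mu=a\nu$ arises in this way, from $(a\circ\Pi)F_0$. The probability of a discordant pair under $F$ is $2D(F)$, so

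$$\tau(F)\le1-4D(F)\le1-4c^2D(F_0-W)\le1-4c^2D^*(\alpha).$$

Conversely, fix $W$. Choose a point at which $F_{01}$ and $F_{02}$ both exceed $1-1/j$. Let $K_j$ be uniform on a segment of slope one running upward from that point. Then $D(K_j)=0$, and each point of the segment is discordant with a set of $F_0$-measure at most $2/j$. The distribution $F_j=c(F_0-W)+\gamma K_j$ has continuous marginals. Hence

$$\tau(F_j)=1-4D(F_j)\to1-4c^2D(F_0-W).$$

Taking the supremum over $W$ proves the lemma. □

**Proof of Lemma 3.1.** The set $\{a:0\le a\le1,\ \int a\,d\nu=\alpha\}$ is weakly compact in $L^2(\nu)$. On it, $a\mapsto D(a\nu)$ is weakly continuous, because a bounded kernel defines a compact operator. Thus a minimizer exists. Let $\mu=a\nu$ be any minimizer, and put

$$b(x,y)=\int_0^1\mathrm{sgn}(\eta-y)\,a(x,\eta)f(x,\eta)\,d\eta .$$

Then $|b|\le1$, $b$ is nonincreasing in $y$, and

$$h(x',y)-h(x,y)=\int_x^{x'}b(\xi,y)\,d\xi,\qquad x<x'.\tag{7.1}$$

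*Step 1: $\mu=\nu_A$ with $A=\{h<\lambda\}\cap Q$ for some $\lambda>0$.*

By (2.4), $\mu$ minimizes $\int h\,d\mu'$ over the measures $\mu'\le\nu$ of mass $\alpha$. Choose $\lambda$ with $\nu(h<\lambda)\le\alpha\le\nu(h\le\lambda)$. Then, almost everywhere, $a=1$ on $\{h<\lambda\}$ and $a=0$ on $\{h>\lambda\}$.

On $E=\{h=\lambda\}$ we differentiate in both variables, as is done for entropy maximization by Starr (2009) and Kenyon et al. (2020). An absolutely continuous function has derivative zero almost everywhere on each of its level sets. Applying this to $h(\cdot,y)$, and using (7.1) and Fubini's theorem, gives $b=0$ almost everywhere on $E$. Applying it next to $b(x,\cdot)$, whose derivative is $-2af$, gives $a=0$ almost everywhere on $E$.

Hence $\mu=\nu_A$. The set $A$ is open, and $\lambda>0$ because $A$ is nonempty. From now on we take $a=1_A$ at every point, so that

$$b(x,y)=\nu_x(A_x\cap(y,1))-\nu_x(A_x\cap(0,y)).$$

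*Step 2: for $x_1<x_2<x_3$ and $y$ in $(0,1)$,*

$$h(x_2,y)\le\max\{h(x_1,y),h(x_3,y)\}.\tag{7.2}$$

Write $g=h(\cdot,y)$, and suppose first that $g(x)=g(x')$ for some $x<x'$. By (7.1), the function $h(x',\eta)-h(x,\eta)$ is nonincreasing in $\eta$, and it vanishes at $\eta=y$. Therefore

$$A_x\cap(y,1)\subset A_{x'},\qquad A_{x'}\cap(0,y)\subset A_x .$$

Put $\kappa=f(x',y)/f(x,y)>0$. By (A), $f(x',\eta)\ge\kappa f(x,\eta)$ for $\eta>y$, and the reverse inequality holds for $\eta<y$. It follows that

$$b(x',y)\ge\kappa\,b(x,y)\qquad\text{whenever }x<x'\text{ and }g(x)=g(x').\tag{7.3}$$

Now suppose that (7.2) fails. The function $g$ is Lipschitz, and $g'=b(\cdot,y)$ almost everywhere. A Lipschitz function maps null sets to null sets, and it maps the set where its derivative vanishes to a null set. We can therefore choose a level $L$ with

$$\max\{g(x_1),g(x_3)\}<L<g(x_2)$$

such that $g'$ exists, is nonzero, and equals $b(\cdot,y)$ at every point where $g=L$. Let $x$ be the last such point before $x_2$, and $x'$ the first after $x_2$. Then $b(x,y)>0>b(x',y)$, which contradicts (7.3).

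This proves (7.2). Interchanging the coordinates gives the same inequality on vertical lines. In particular, every horizontal and vertical section of $A$ is an interval, possibly empty.

*Step 3: if $x<x'$, $y<y'$, and $(x,y'),(x',y)\in A$, then $[x,x']\times[y,y']\subset A$.*

Suppose that $(x',y')\notin A$. Then $h(x',y')\ge\lambda>h(x,y')$, and (7.2) gives

$$h(\xi,y')\ge h(x',y')\ge\lambda,\qquad x'<\xi<1.\tag{7.4}$$

Since $A$ is open, there is $\varepsilon>0$ such that $(\xi,y)\in A$ for $x'<\xi\le x'+\varepsilon$. For these $\xi$, the open interval $A_\xi$ contains $y$ but not $y'$. It therefore lies below $y'$, and $b(\xi,y')<0$. By (7.1), $h(x'+\varepsilon,y')<h(x',y')$, which contradicts (7.4).

Thus $(x',y')\in A$. The map $(x,y)\mapsto(1-x,1-y)$ gives $(x,y)\in A$ in the same way. All four corners lie in $A$, and so the whole rectangle does by Step 2.

*Step 4: $A$ is a λ-band.*

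Let $z\in Q$. If $N(z)>0$ and $S(z)>0$, then $A$ has points in both the upper left and the lower right quadrant of $z$. Step 3 gives $z\in A$, and by (2.3), $|G_1-G_2|\le h<\lambda$ at $z$. Otherwise (2.3) gives $h=|G_1-G_2|$ at $z$. In both cases, $z\in A$ if and only if $|G_1-G_2|<\lambda$ at $z$. This is (3.1). □

**Proof of Lemma 3.2.** Put $\psi=H_{x'}\circ H_x^{-1}$ and $\Gamma=\Gamma_{x,x'}$. The function $\psi$ is an increasing homeomorphism of $[0,1]$, and

$$\psi'(H_x(y))=\frac{f(x',y)}{f(x,y)},\qquad 0<y<1.$$

By (A), $\psi'$ is positive, continuous and nondecreasing on $(0,1)$. The partial derivatives

$$\partial_s\Gamma=\{\psi(s)-t\}_+,\qquad \partial_t\Gamma=-\{s-\psi^{-1}(t)\}_+\tag{7.5}$$

are continuous on $[0,1]^2$, and both vanish where $\psi(s)\le t$. At interior points with $\psi(s)>t$, the Hessian is

$$\begin{pmatrix}\psi'(s)&-1\\-1&1/\psi'(\psi^{-1}(t))\end{pmatrix}.$$

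Its diagonal entries are positive. Its determinant is nonnegative, because $s>\psi^{-1}(t)$ and $\psi'$ is nondecreasing.

Along any segment in the open square, the derivative of $\Gamma$ is thus continuous, zero on a closed set, and nondecreasing on each complementary interval. It is therefore nondecreasing on the whole segment. Hence $\Gamma$ is convex on the open square, and by continuity on the closed square. □

**Proof of Lemma 3.3.** Write $s=s_A$, $t=t_A$ and $\alpha=\nu(A)$.

(i) We have $s(x)-t(x)=\nu_x(A_x)$, so $m(s,t)=\alpha$. For $x<x'$, the substitution $\sigma=H_x(y)$ and the monotonicity of $l$ and $u$ give

$$\Gamma_{x,x'}(s(x),t(x'))=\int_0^{u(x)}\{H_{x'}(y)-H_{x'}(l(x'))\}_+\,\nu_x(dy)=\int_{A_x}\nu_{x'}(A_{x'}\cap(0,y))\,\nu_x(dy).$$

Integrating over $x<x'$ gives $J(s,t)=D(A)$.

By (7.5), the partial derivatives of $\Gamma_{x,x'}$ at $(s(x),t(x'))$ are

$$\partial_s\Gamma=\nu_{x'}(A_{x'}\cap(0,u(x))),\qquad \partial_t\Gamma=-\nu_x(A_x\cap(l(x'),1)).$$

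Monotonicity also gives $N(x,u(x))=0$ and $S(x',l(x'))=0$. From (2.3) and (3.2) we obtain

$$\int_x^1\partial_s\Gamma\,dx'=S(x,u(x))=\min(\lambda,\alpha-G_1(x)),$$

$$-\int_0^{x'}\partial_t\Gamma\,dx=N(x',l(x'))=\min(\lambda,G_1(x')).$$

Let $(\tilde s,\tilde t)$ be any measurable pair with values in $[0,1]$. Integrating the tangent inequality for the convex functions $\Gamma_{x,x'}$ gives

$$(J-\lambda m)(\tilde s,\tilde t)-(J-\lambda m)(s,t)\ge\int_0^1(\lambda-\alpha+G_1)_+(s-\tilde s)\,dx+\int_0^1(\lambda-G_1)_+(\tilde t-t)\,dx .$$

By (3.2), $s=1$ wherever $G_1+\lambda>\alpha$, and $t=0$ wherever $G_1<\lambda$. Both integrals are therefore nonnegative, which proves (i).

(ii) Let $(\tilde s,\tilde t)$ be the pair attached to $A'$. By (i) and the hypothesis, it also minimizes $J-\lambda m$. Put $z=(s(x),t(x'))$ and $\tilde z=(\tilde s(x),\tilde t(x'))$, and define

$$\Delta(x,x')=\tfrac12\Gamma_{x,x'}(z)+\tfrac12\Gamma_{x,x'}(\tilde z)-\Gamma_{x,x'}\left(\tfrac12(z+\tilde z)\right).$$

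Lemma 3.2 gives $\Delta\ge0$. The average of the two pairs cannot do better than the minimum, so the integral of $\Delta$ over $x<x'$ is zero.

By (A) and Scheffé's lemma, $x\mapsto\nu_x$ is continuous in total variation on $(0,1)$. Hence $H_x(y)$ and $H_x^{-1}(\sigma)$ are jointly continuous. Together with (3.2), this shows that $\Delta$ is continuous on $0<x\le x'<1$. Therefore $\Delta$ vanishes identically, including on the diagonal.

On the diagonal, $\Gamma_{x,x}(s,t)=\frac12(s-t)_+^2$. Since $s-t$ and $\tilde s-\tilde t$ are positive,

$$0=\Delta(x,x)=\tfrac18\{\nu_x(A_x)-\nu_x(A'_x)\}^2 .$$

Thus $\nu_A$ and $\nu_{A'}$ have the same first marginal. Interchanging the coordinates preserves (A), bands and the hypothesis of (ii), so they also have the same second marginal. □
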